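# Relaxation Times of Pairwise Heat-Bath Samplers with Site-Dependent Log-Concave Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent real random variables with log-concave densities, conditioned on their sum. The densities may differ from site to site in both shape and scale, and need not be smooth. We study the Markov chain which picks an edge of a weighted graph and resamples the two variables at its ends. We prove that on every connected weighted graph its spectral gap lies between $c\lambda/(L\ln n)^9$ and $C\lambda$, where $c$ and $C$ are universal. Here $\lambda$ is the gap of an explicit random walk on $n$ states, which depends on the (exponentially tilted) densities only through their variances. The parameter $L$ is the number of dyadic scales among the standard deviations.

The dependence on $L$ cannot be removed: for uniform densities on a weighted path, the gap can be as small as $\mathrm O(\lambda/L)$ with $L=n-1$. The two bounds also hold for the discretized distribution on every sufficiently fine grid.

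## 1 Introduction

In this paper, we determine the relaxation time of the pairwise heat-bath sampler, up to factors polylogarithmic in the dimension and in the spread of the variances. The result covers all separable log-concave densities on a hyperplane $x_1+\cdots+x_n=\text{const}$, and all choices of the rates at which pairs are updated. The answer is the relaxation time of a single particle which, when its site $i$ is paired with $j$, moves to $j$ with probability $\sigma_j^2/(\sigma_i^2+\sigma_j^2)$. Here $\sigma_i^2$ is the variance of the $i$th weight, normalized as in Section 2.1. We also show that this comparison fails if only a universal constant is allowed.

Matsui, Motoki, Kamatani and Kijima [14] studied two such chains for the discretized Dirichlet distribution. The chain $\mathcal M^{\rm A}$ updates a uniformly chosen pair, and $\mathcal M^{\rm P}$ updates a consecutive pair. They proved mixing bounds of order $n^2$ and $n^3$, times the logarithm of the inverse grid size, the second for sorted parameters. They also discussed how much the restriction to consecutive pairs slows the chain. Kijima and Matsui [8] extended the first bound to separable log-concave distributions, a class containing the two-rowed contingency tables of Dyer and Greenhill [7]. Their bound for the second chain needs an additional condition. These works raise a general question: how does the speed of the sampler depend on the weights and on the graph of permitted pairs?

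The model for an answer is Aldous' conjecture, proved in [5], which says that the interchange process has the gap of one random walk. For heat-bath chains, linear functions attain the gap when the weights are Gaussian (see [1]), and also for one convex potential on the path [4]. Kim, Quattropani and Sau [9] compared the gap with that of a random walk for Dirichlet distributions on all graphs. Caputo, Quattropani and Sau [6] then showed that this gap is attained by a polynomial of degree at most two.

In all these cases the chain maps linear functions to linear functions, by symmetry or by special algebra. For general site-dependent weights it does not, and there is no permutation symmetry. We know of no earlier comparison on arbitrary graphs in this generality.

Our proof writes a function as the divergence of a vector field and routes the field through the graph. It borrows three ideas:

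- Kook and Vempala [11] bounded the gaps of hit-and-run chains through the divergence equation and a weighted Poincaré inequality.
- Our Lemma 9 is a multiscale relative of the moving particle lemma for disordered exclusion [15].
- The use of Bourgain's embedding to compare spectral and metric quantities goes back to [12].

The main new step smooths the field along a tree of depth at most $L$, charging each site only for its own scale.

Section 2 gives definitions and known tools, and Section 3 states the results. Section 4 proves the main theorem. Section 5 treats the counterexample, the discretization and three particular chains, and Section 6 discusses limitations. Two key inequalities are proved in the Appendix.

## 2 Definitions and Notations

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, $K=12\ln n$, and $\mathbf e_i$ is the $i$th unit vector. The letters $c,C$ denote positive universal constants which may change from line to line.

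### 2.1 Separable Log-Concave Distributions

Take log-concave weights on $\mathbb R$ with finite positive integrals, and a total in the interior of the sum of their supports. Restrict the product of the weights to the hyperplane with that total.

Multiplying every weight by the same factor $\mathrm e^{\theta x}$ does not change the resulting distribution. For exactly one $\theta$, the means of the normalized weights add up to the total. After this tilt and a translation, the distribution has density
$$
\pi(x)=Z^{-1}\prod_{i=1}^n\mu_i(x_i)\quad\text{on}\quad H=\{x\in\mathbb R^n\mid x_1+\cdots+x_n=0\},
$$
where $\mu_i$ is a log-concave probability density with mean $0$ and variance $\sigma_i^2$. We always use this normalization. For example, the Dirichlet distribution with parameters $u_i\geq1$ has $\sigma_i^2=u_i/(\sum_ju_j)^2$.

We use the same formula for $\pi(x)$ when $x\notin H$. The symbols $\mathrm E$, $\mathrm{Var}$ and $\|\cdot\|$ refer to $L^2(\pi)$.

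The *size* $s_i$ of site $i$ is the largest integer power of $2$ smaller than $\sigma_i$. Let $L$ be the number of distinct sizes, so that
$$
L\le\min\{n,\ 2+\log_2(\sigma_{\max}/\sigma_{\min})\}.
$$
We put $\Sigma^2=\sum_i\sigma_i^2$ and, for $\xi\in H$ and $a\in\mathbb R^n$,
$$
|\xi|_\sigma^2=\sum_i\xi_i^2/\sigma_i^2,\qquad \mathcal V(a)=\min_{t\in\mathbb R}\sum_i\sigma_i^2(a_i-t)^2 .
$$
Thus $\mathcal V(a)$ is the squared dual norm of the form $\sum_i a_ix_i$ on $(H,|\cdot|_\sigma)$.

### 2.2 Known Tools

We recall some standard facts (see [13]). Let $\mu$ be a log-concave density with mean $0$, variance $\sigma^2$ and distribution function $F$. Then $F$ and $1-F$ are log-concave, and
$$
\frac1{\sqrt{12}\,\sigma}\le\sup\mu\le\frac1\sigma,\qquad \frac1{\mathrm e}\le F(0)\le1-\frac1{\mathrm e},\qquad \mu(|x|\ge t\sigma)\le \mathrm e^{1-t}.
$$
Consequently, if $\mu=\mathrm e^{-f}$ is smooth and positive,
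$$
-\mu/F\le f'\le\mu/(1-F),\qquad \pm f'(t)\le9/\sigma\ \text{ whenever }\pm t\le\sigma/4, \tag{1}
$$
$$
F/\mu\le\sqrt{12}\,\sigma\ \text{ left of the mode},\qquad (1-F)/\mu\le\sqrt{12}\,\sigma\ \text{ right of the mode}. \tag{2}
$$
An isotropic log-concave density on $\mathbb R^2$ lies between $c\,1_{\{|y|\le c\}}$ and $C\mathrm e^{-c|y|}$.

**Theorem 1.** (Klartag [10]) *A log-concave probability measure on a Euclidean space of dimension less than $n$, with covariance at most the identity, has Poincaré constant at most $C\ln n$.*

**Theorem 2.** (Bourgain [3]) *For every pseudometric $d$ on $[n]$, there are Euclidean vectors $\phi_i$ with $d(i,j)/(C\ln n)\le|\phi_i-\phi_j|\le d(i,j)$.*

**Lemma 1.** *If $\mathcal V(a)=1$, then $g=\sum_i a_ix_i$ satisfies $c\le\mathrm{Var}(g)\le C$ and $\pi(|g|\le1/4)\ge c$.*

**Proof:** Let $X_i\sim\mu_i$ be independent, and let $t$ attain $\mathcal V(a)$. The pair $(\sum_i(a_i-t)X_i,\ \sum_iX_i/\Sigma)$ has an isotropic log-concave density $p$. The density of $g$ under $\pi$ is proportional to $p(\cdot,0)$, so the planar bounds apply. □

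## 3 Markov Chains and Main Results

Let $G$ be a connected graph on $[n]$ with a rate $\kappa_e>0$ on each edge.

<u>**Markov chain $\mathcal M^\kappa$**</u>
At rate $\kappa_e$, for each edge $e=\{i,j\}$:
Step 1: Put $b=x_i+x_j$.
Step 2: Draw $y$ from the density proportional to $\mu_i(y)\mu_j(b-y)$.
Step 3: Replace $(x_i,x_j)$ by $(y,b-y)$.

Let $P_e$ be the conditional expectation given the coordinates outside $e$, and let $Q_e=I-P_e$. The spectral gap is
$$
\mathrm{gap}=\inf_g\frac{\mathcal E(g)}{\mathrm{Var}(g)},\qquad \mathcal E(g)=\sum_e\kappa_e\|Q_eg\|^2,
$$
where it suffices to consider bounded nonconstant $g$. If the rates add up to $1$, then $1/\mathrm{gap}$ is the relaxation time of the discrete-time chain.

The random walk which jumps from $i$ to $j$ at rate $\kappa_{\{i,j\}}\sigma_j^2/(\sigma_i^2+\sigma_j^2)$ has gap
$$
\lambda=\min_{\mathcal V(a)=1}\ \sum_{e=\{i,j\}}\kappa_e\frac{\sigma_i^2\sigma_j^2}{\sigma_i^2+\sigma_j^2}(a_i-a_j)^2 .
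$$

**Theorem 3.** *For all log-concave densities $\mu_1,\dots,\mu_n$, normalized as in Section 2.1, and every connected weighted graph,*
$$
\frac{c\,\lambda}{(L\ln n)^9}\le\mathrm{gap}\le C\lambda .
$$

**Theorem 4.** *For every $n\ge3$, there are uniform densities and rates on the path such that $L=n-1$ and $\mathrm{gap}\le C\lambda/L$.*

Fix $x^0\in H$. The *discretized distribution* $\pi_\Delta$ gives each point $x$ of $H\cap(x^0+\Delta^{-1}\mathbb Z^n)$ a mass proportional to $\pi(x)$. Its chain is obtained by restricting Step 2 to the grid. The distributions of [14] with all $u_i\ge1$ are of this form.

**Theorem 5.** *There is $\Delta_0$, depending on the densities and $x^0$ but not on the graph or the rates, such that the bounds of Theorem 3 hold for $\pi_\Delta$ whenever $\Delta\ge\Delta_0$.*

**Corollary 6.** *Put $\Theta=(L\ln n)^9$. The following hold for $\pi$, and for $\pi_\Delta$ with $\Delta\ge\Delta_0$.*

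*(a) The relaxation time of $\mathcal M^{\rm A}$ lies between $c\,n^2\sigma_{\max}^2/\Sigma^2$ and $C\Theta\, n^2\sigma_{\max}^2/\Sigma^2$.*

*(b) If $\sigma_1\ge\cdots\ge\sigma_n$, the relaxation time of $\mathcal M^{\rm P}$ is at most $C\Theta\, n^3$.*

*(c) If each pair $\{i,j\}$ is chosen with probability proportional to $\sigma_i^2+\sigma_j^2$, the relaxation time lies between $cn$ and $C\Theta\, n$.*

## 4 Analysis of the Spectral Gap

### 4.1 Reduction to Distances

Fix a bounded function $g$. For $e=\{i,j\}$, put $q_e=\|Q_eg\|$ and $s_e=\min\{s_i,s_j\}$. Give $e$ the length $q_e/s_e$, and let $d$ be the shortest path distance on $G$. For a vertex $o$, put
$$
D^2=\sum_k\sigma_k^2\,d(k,o)^2 .
$$

**Lemma 2.** *For some vertex $o$, we have $D^2\le CK^2\mathcal E(g)/\lambda$.*

**Proof:** Take $\phi_i$ from Theorem 2, and let $\bar\phi$ be their average with weights $\sigma_i^2$. The definition of $\lambda$, applied to each coordinate, gives
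$$
\lambda\sum_k\sigma_k^2|\phi_k-\bar\phi|^2\le\sum_e\kappa_e(2s_e)^2(q_e/s_e)^2=4\mathcal E(g).
$$
Choose $o$ with $\phi_o$ nearest to $\bar\phi$. Then $|\phi_k-\phi_o|\le2|\phi_k-\bar\phi|$ for every $k$. □

The rest of this section proves the following lemma, in which the rates do not appear.

**Lemma 3.** *For every vertex $o$, we have $\mathrm{Var}(g)\le CK^7L^9D^2$. This holds if the sizes are any powers of $2$ with $s_i\le\sigma_i<4s_i$, taking $L$ distinct values.*

**Proof of Theorem 3:** Lemmas 2 and 3 give the lower bound. For the upper bound, take $g=\sum_ia_ix_i$ with $a$ attaining $\lambda$. By Lemma 1, $\mathrm{Var}(g)\ge c$ and
$$
\|Q_{\{i,j\}}g\|^2\le(a_i-a_j)^2\min\{\mathrm{Var}(x_i),\mathrm{Var}(x_j)\}\le C(a_i-a_j)^2\min\{\sigma_i^2,\sigma_j^2\}.\qquad\square
$$

To prove Lemma 3, we may assume that each $\mu_i=\mathrm e^{-f_i}$ is smooth and positive. Indeed, convolve the densities with a Gaussian whose variance tends to zero. The new distributions converge to $\pi$ in total variation. The new value of $q_e$ is at most the new norm of the bounded function $g-P_eg$, and this norm converges to $q_e$. We keep this assumption in Section 4 and in the Appendix.

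### 4.2 A Tree of Small Depth

For a tree on $[n]$ with root $r$ and parent map $p$, let $U_a$ consist of $a$ and its descendants. Sums over $a$ range over $a\ne r$. Put
$$
\ell_a^2=\min\Big\{\sum_{k\in U_a}\sigma_k^2,\ \sum_{k\notin U_a}\sigma_k^2\Big\}.
$$

**Lemma 4.** *There is a rooted tree on $[n]$ of depth at most $L$ with the following properties.*

*(i) $s_a\le s_{p(a)}$ for every $a\neq r$.*

*(ii) Each $a\ne r$ is joined to $p(a)$ by a simple path $\mathcal P_a$ in $G$ whose interior vertices have size at most $s_a$.*

*(iii) The lengths $d_a$ of these paths satisfy $\sum_a\ell_a^2d_a^2\le8LD^2$.*

**Proof:** Let $\mathcal T$ be a shortest path tree rooted at $o$. Order the vertices by distance from $o$, breaking ties so that $\mathcal T$-parents precede their children. Call a vertex a *record* if its size exceeds that of every earlier vertex. Let $o_1=o,o_2,\dots,o_m$ be the records, and put $r=o_m$ and $p(o_j)=o_{j+1}$.

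For a non-record $a$, let $p(a)$ be the first vertex of size greater than $s_a$ on the $\mathcal T$-path from $a$ to $o$. If there is none, let $p(a)$ be the earliest vertex of size at least $s_a$, which is a record. In both cases $p(a)$ precedes $a$.

Along a sequence of parents, the size increases strictly except at most once. This gives (i) and the bound on the depth. Let $\mathcal P_a$ be the $\mathcal T$-path from $a$ to $p(a)$. Then (ii) follows from the construction, because proper $\mathcal T$-ancestors of a vertex precede it.

If $a$ is not a record, then $d_a\le2d(a,o)\le2d(k,o)$ for all $k\in U_a$. Each $k$ lies in at most $L$ sets $U_a$, so these vertices contribute at most $4LD^2$ to (iii). If $a=o_j$, then no vertex outside $U_a$ precedes $o_{j+1}$. Hence $d_a\le2d(o_{j+1},o)\le2d(k,o)$ for all $k\notin U_a$, and $\ell_a^2d_a^2\le4D^2$. There are at most $L$ records. □

Fix this tree. Put $\beta_a=s_a/\ell_a\le1$. For $\xi\in H$, define
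$$
z_a(\xi)=\sum_{k\in U_a}\xi_k,\qquad \Pi_a\xi=\sum_{k\in U_a}\xi_k(\mathbf e_k-\mathbf e_r).
$$
The sets $U_a$ carrying more than half of $\Sigma^2$ are nested, so there are at most $L$ of them. The Cauchy–Schwarz inequality, on $U_a$ or on its complement, gives
$$
\sum_az_a(\xi)^2/\ell_a^2\le2L|\xi|_\sigma^2 . \tag{3}
$$

### 4.3 The Divergence Equation

Let $F$ be the distribution function of $\mu_r$, and put $\rho=F(1-F)/\mu_r$. This function of $x_r$ measures how far the root coordinate can move without changing its weight much. By (1), (2) and $\rho'=1-2F+\rho f_r'$,
$$
-1\le\rho f_r'\le F,\qquad|\rho'|\le1,\qquad F(1-F)\sigma_r\le\rho\le\sqrt{12}\,\sigma_r. \tag{4}
$$
At each point $x\in H$, define a Euclidean norm on $H$ by
$$
|\xi|_x^2=\sum_{k\ne r}\frac{\xi_k^2}{\sigma_k^2}+\frac1{\rho(x_r)^2}\Big(\xi_r^2+\sum_a\beta_a^2z_a(\xi)^2\Big).
$$
Note that $|\xi|_\sigma\le C|\xi|_x$.

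Let $\operatorname{grad}\varphi$ be the gradient for this norm, and put $\mathcal D(\varphi)=\mathrm E|\operatorname{grad}\varphi|_x^2$. For a vector field $V:H\to H$, write $\operatorname{div}V=\pi^{-1}\nabla\cdot(\pi V)$, where $\nabla\cdot$ is the ordinary divergence on $H$. Finally, put
$$
N_a(V)=\|\operatorname{div}\Pi_aV\|+KL^3\Big\|\frac{z_a(V)}{\min\{s_a,\rho\}}\Big\|+K\Big\|\frac{V_a}{\sigma_a}\Big\| .
$$

**Lemma 5.** *Let $\varphi\in C_c^\infty(H)$ and $V=\operatorname{grad}\varphi$. Then*
$$
\sum_a\beta_a^2N_a(V)^2\le CK^7L^8\|\operatorname{div}V\|^2 .
$$
*The functions $\operatorname{div}V$ so obtained are dense among the mean zero functions of $L^2(\pi)$.*

**Proof:** Lemma 8 in the Appendix states that $\mathrm{Var}(\varphi)\le CLK^5\mathcal D(\varphi)$. Since $\mathcal D(\varphi)=-\mathrm E[\varphi\operatorname{div}V]$ and $\operatorname{div}V$ has mean zero,
$$
\mathcal D(\varphi)\le CLK^5\|\operatorname{div}V\|^2. \tag{5}
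$$
By (3), the last two terms of $N_a$ contribute at most $CK^2L^7\mathcal D(\varphi)$ to the sum. It remains to treat the first term.

For a smooth compactly supported field $W$ and a smooth potential $\Phi$, two integrations by parts give the Bochner identity
$$
\int(\nabla\cdot W-d\Phi(W))^2\mathrm e^{-\Phi}=\int\big(\operatorname{tr}((DW)^2)+D^2\Phi(W,W)\big)\mathrm e^{-\Phi}.
$$
Apply it to $\Phi=\sum_{k\ne r}f_k(x_k)$ and the field $\sqrt{\mu_r}\,W$. With $\hat DW[\xi]=DW[\xi]-\frac12f_r'\xi_rW$, we obtain
$$
\big\|\operatorname{div}W+\tfrac12f_r'W_r\big\|^2=\mathrm E\Big[\operatorname{tr}((\hat DW)^2)+\sum_{k\ne r}f_k''W_k^2\Big]. \tag{6}
$$

First take $W=V$. Let $M(x_r)$ be the matrix of $|\cdot|_x^2$ in linear coordinates on $H$. Then
$$
\hat DV[\xi]=M^{-1}D^2\varphi\,\xi-\xi_r\big(M^{-1}M'V+\tfrac12f_r'V\big).
$$
The first term is self-adjoint for $|\cdot|_x$. By (4), $M^{-1}M'$ has norm at most $2/\rho$, and $|f_r'|\le1/\rho$. Also $|\xi_r|\le\rho|\xi|_x$. So the second term has Hilbert–Schmidt norm at most $3|V|_x$, and
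$$
\operatorname{tr}((\hat DV)^2)\ge|\hat DV|_{\rm HS}^2-18|V|_x^2 .
$$
Thus (6) gives
$$
\mathrm E\Big[|\hat DV|_{\rm HS}^2+\sum_{k\ne r}f_k''V_k^2\Big]\le C\big(\|\operatorname{div}V\|^2+\mathcal D(\varphi)\big). \tag{7}
$$

Next take $W=\Pi_aV$, for which $\hat DW=\Pi_a\hat DV$. On the range of $\Pi_a$, use the norm
$$
|\xi|_{x,a}^2=\sum_{k\in U_a}\big(\xi_k^2/\sigma_k^2+\beta_k^2z_k(\xi)^2/\rho^2\big).
$$
For $\xi$ in this range, $|\xi|_x^2\le|\xi|_{x,a}^2+Lz_a(\xi)^2/\rho^2\le2L\beta_a^{-2}|\xi|_{x,a}^2$. For every $\xi\in H$, we have $\sum_a|\Pi_a\xi|_{x,a}^2\le L|\xi|_x^2$.

The trace of $(\Pi_a\hat DV)^2$ can be computed on the range of $\Pi_a$. There it is at most the squared Hilbert–Schmidt norm of $\Pi_a\hat DV$ for $|\cdot|_{x,a}$. The two norm inequalities therefore give
$$
\sum_a\beta_a^2\operatorname{tr}((\Pi_a\hat DV)^2)\le2L^2|\hat DV|_{\rm HS}^2 .
$$
Now sum (6) with weights $\beta_a^2$, using $f_k''\ge0$, $|f_r'W_r|\le|z_a(V)|/\rho$ and (7). This yields
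$$
\sum_a\beta_a^2\|\operatorname{div}\Pi_aV\|^2\le CL^2\big(\|\operatorname{div}V\|^2+\mathcal D(\varphi)\big),
$$
and (5) proves the first assertion.

For density, let $h\in L^2(\pi)$ be orthogonal to all these divergences. By elliptic regularity, $h$ is smooth and $\operatorname{div}\operatorname{grad}h=0$. For a compactly supported cutoff $\psi$, integration by parts gives
$$
\mathrm E[\psi^2|\operatorname{grad}h|_x^2]\le4\,\mathrm E[h^2|\operatorname{grad}\psi|_x^2].
$$
Since $|\xi|_\sigma\le C|\xi|_x$, we can let $\psi\uparrow1$ with $|\operatorname{grad}\psi|_x\to0$ uniformly. Hence $h$ is constant. □

### 4.4 Routing a Vector Field

A site near an end of its support cannot move in both directions, but it can always move toward its mean. We encode this by a soft choice of direction.

Let $\chi(t)$ be $\frac12-(\frac12+\frac1n)\tanh(Kt)$, truncated to $[0,1]$. Put $\chi_k^\pm(t)=\chi(\pm t/\sigma_k)$. Then $\chi_k^++\chi_k^-=1$ and $|(\chi_k^\pm)'|\le K/\sigma_k$, and $\chi_k^\pm(t)=0$ when $\pm t\ge\sigma_k/8$. For $U\subseteq[n]$ and $\varepsilon\in\{+,-\}^U$, put $\chi^\varepsilon(x)=\prod_{k\in U}\chi_k^{\varepsilon_k}(x_k)$.

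**Lemma 6.** *For each $\varepsilon\in\{+,-\}^U$, let $w^\varepsilon\in\mathbb R^n$ be supported on $U$, with $\varepsilon_kw_k^\varepsilon\ge0$ for all $k\in U$ and $\sum_k|w_k^\varepsilon|/\sigma_k\le1/K$. Then, for every $y\in\mathbb R^n$,*
$$
\sum_\varepsilon(\chi^\varepsilon\pi)(y-w^\varepsilon)\le C\pi(y).
$$

**Proof:** The function $\ln(\chi+1/n)$ is $2K$-Lipschitz. Together with (1), this shows that for $0\le t\le\sigma_k/8$,
$$
(\chi_k^\pm\mu_k)(y_k\mp t)\le \mathrm e^{(2K+9)t/\sigma_k}\big(\chi_k^\pm(y_k)+1/n\big)\mu_k(y_k).
$$
Multiply over $k\in U$ and sum over $\varepsilon$. The resulting factor is at most $\mathrm e^{2+9/K}(1+2/n)^n$. □

**Lemma 7.** *Every smooth compactly supported field $V$ satisfies*
$$
|\mathrm E[g\operatorname{div}V]|\le C\sum_as_ad_aN_a(V).
$$

**Proof:** *Step 1: localization in $x_r$.* Put $\Lambda=\ln(F/(1-F))$, so that $\Lambda'=1/\rho$. For $j\in\mathbb Z$, define the intervals $I_j=\{|\Lambda-j|\le1\}$ and $I_j'=\{|\Lambda-j|\le2\}$. Let $\rho_j$ be the value of $\rho$ where $\Lambda=j$.

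By (4), $\ln\rho$ and $\ln\mu_r$ are $1$-Lipschitz functions of $\Lambda$. Hence $\rho$ and $\mu_r$ are constant on $I_j'$ up to universal factors, and $I_j'$ contains the $(\rho_j/8)$-neighborhood of $I_j$. Put
$$
V^j=(1-|\Lambda(x_r)-j|)_+V,\qquad d_{a,j}=\sum_{e\in\mathcal P_a}\|1_{\{x_r\in I_j'\}}Q_eg\|/s_e .
$$
Then $V=\sum_jV^j$ and $\sum_jN_a(V^j)^2\le CN_a(V)^2$. Minkowski's inequality gives $\sum_jd_{a,j}^2\le5d_a^2$. So it suffices to fix $j$, put $W=V^j$, and prove
$$
|\mathrm E[g\operatorname{div}W]|\le C\sum_as_ad_{a,j}N_a(W). \tag{8}
$$

*Step 2: smoothing operators.* For $a\ne r$ and $\theta_a\in[0,1]$, put
$$
\mathbf v_a=\mathbf e_a-\mathbf e_{p(a)},\qquad h_a=\frac{\min\{s_a,\rho_j\}}{8KL^2},\qquad t_a=h_a\big(L-\operatorname{depth}(a)+\theta_a\big).
$$
Then $0\le t_a\le Lh_a$. If $p(a)\ne r$, then $t_a\le t_{p(a)}$ for all values of the parameters $\theta$.

With $\omega(\theta)=6\theta(1-\theta)$, define
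$$
\mathcal K_aY(x)=\sum_{\varepsilon_a=\pm}\int_0^1\omega(\theta_a)\,(\chi_a^{\varepsilon_a}Y)(x-\varepsilon_at_a\mathbf v_a)\,d\theta_a .
$$
This operator acts componentwise on vector fields. Put $\mathcal S_r=I$ and $\mathcal S_a=\mathcal K_a\mathcal S_{p(a)}$.

Let $\mathrm{An}(b)$ consist of $b$ and its ancestors, with $r$ excluded. Smoothing at a proper ancestor of $k$ does not move $x_k$. Therefore
$$
\mathcal S_bY(x)=\int\prod_{k\in\mathrm{An}(b)}\omega(\theta_k)\sum_\varepsilon(\chi^\varepsilon Y)(x-w^\varepsilon)\,d\theta,\qquad w^\varepsilon=\sum_{k\in\mathrm{An}(b)}\varepsilon_kt_k\mathbf v_k, \tag{9}
$$
where $\varepsilon\in\{+,-\}^{\mathrm{An}(b)}$. For $k\in\mathrm{An}(b)$, integration by parts in $\theta_k$ shows that $\partial_{\mathbf v_k}\mathcal S_bY$ is given by (9) with $\omega(\theta_k)$ replaced by $\varepsilon_k\omega'(\theta_k)/h_k$.

*Step 3: the basic estimate.* Fix $a$, its parent $b$, a sign $\varepsilon_a$, and all the parameters $\theta$. For a function $\phi\ge0$ supported in $\{x_r\in I_j\}$, put
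$$
Y_\phi(x)=\sum_{\varepsilon\in\{+,-\}^{\mathrm{An}(b)}}(\chi^\varepsilon\phi\,\pi)(x-w^\varepsilon).
$$
We claim that
$$
\int_{\{\varepsilon_ax_a\le\sigma_a/8\}}|g(x+\varepsilon_at_a\mathbf v_a)-g(x)|\,Y_\phi(x)\,dx\le Cs_ad_{a,j}\|\phi\|. \tag{10}
$$

Write $Y_1$ for the case where $\phi$ is the indicator of $\{x_r\in I_j\}$. Let $t',t''$ lie between $0$ and $\varepsilon_at_a$, and put $y=x+t'\mathbf e_a-t''\mathbf e_b$. In passing from $x-w^\varepsilon$ to $y$, each coordinate $k\in\mathrm{An}(b)$ moves by at most $2t_k$. It moves in direction $\varepsilon_k$, because its own shift is at least that of its child.

The weight of site $a$ decreases by at most a constant factor, by (1). So does that of the root, by Step 1. Lemma 6 thus gives $Y_1(x)\le C\pi(y)$ on the domain of integration. Minimizing over $t',t''$, we get $Y_1\le C\underline\pi_{\varepsilon_at_a}$, in the notation of Lemma 9 in the Appendix.

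Now $Y_\phi^2\le Y_1Y_{\phi^2}$ and $\int Y_{\phi^2}=\|\phi\|^2$. The Cauchy–Schwarz inequality and Lemma 9 give (10). The root coordinate stays in $I_j'$ throughout, since every shift is at most $\rho_j/64$.

*Step 4: telescoping.* Put $J=\pi W$, $Z_a=z_a(J)$ and $A_a=\sum_{k\in U_a}J_k(\mathbf e_k-\mathbf e_{p(a)})$. Then
$$
J=\sum_{k:\,p(k)=r}A_k,\qquad A_a=Z_a\mathbf v_a+\sum_{k:\,p(k)=a}A_k .
$$
Expanding from the root downward gives
$$
J=\sum_a\Big[(I-\mathcal K_a)\mathcal S_{p(a)}A_a+(\mathcal K_a\mathcal S_{p(a)}Z_a)\mathbf v_a\Big].
$$
We insert this into $\mathrm E[g\operatorname{div}W]=\int g\,\nabla\cdot J$. Write $b=p(a)$. Since $\int_0^1\omega'=0$, the term of $a$ equals
$$
\sum_{\varepsilon_a}\int_0^1\!\!\int\big(g(x+\varepsilon_at_a\mathbf v_a)-g(x)\big)\Big[\frac{\varepsilon_a\omega'(\theta_a)}{h_a}\chi_a^{\varepsilon_a}\mathcal S_bZ_a-\omega(\theta_a)\nabla\cdot(\chi_a^{\varepsilon_a}\mathcal S_bA_a)\Big]dx\,d\theta_a .
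$$

We have $A_a=\Pi_aJ-Z_a\sum_{k\in\mathrm{An}(b)}\mathbf v_k$. The field $\Pi_aJ$ has no component in $\mathrm{An}(b)$, so taking its divergence does not differentiate the cutoffs in (9). Hence
$$
\nabla\cdot(\chi_a^{\varepsilon_a}\mathcal S_bA_a)=\chi_a^{\varepsilon_a}\Big[\mathcal S_b(\nabla\cdot\Pi_aJ)-\sum_{k\in\mathrm{An}(b)}\partial_{\mathbf v_k}\mathcal S_bZ_a\Big]+(\chi_a^{\varepsilon_a})'\mathcal S_bJ_a .
$$
By Step 2, each term is dominated by a constant times a mixture over $\theta$ of functions $Y_\phi$. Using (10) and $h_k\ge h_a$, the term of $a$ is at most
$$
Cs_ad_{a,j}\Big(\|\operatorname{div}\Pi_aW\|+\frac L{h_a}\|z_a(W)\|+\frac K{\sigma_a}\|W_a\|\Big)\le Cs_ad_{a,j}N_a(W)
$$
in absolute value. This proves (8). □

**Proof of Lemma 3:** Take $V$ as in Lemma 5. Since $s_a=\beta_a\ell_a$, Lemmas 4, 5 and 7 give
$$
|\mathrm E[g\operatorname{div}V]|^2\le C\Big(\sum_a\ell_a^2d_a^2\Big)\Big(\sum_a\beta_a^2N_a(V)^2\Big)\le CK^7L^9D^2\|\operatorname{div}V\|^2 .
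$$
Let $\operatorname{div}V$ tend to $g-\mathrm Eg$. □

## 5 Counterexample, Discretization and Particular Chains

### 5.1 Influence of the Number of Scales

**Proof of Theorem 4:** Put $m=n-2$ and number the sites $0,\dots,m+1$. Let $R$ be large. For $1\le j\le m$, let $\mu_j$ be uniform on $[-R^j,R^j]$. Let $\mu_0$ and $\mu_{m+1}$ be uniform on $[-R^{m+1},R^{m+1}]$. Give the edge $e_j=\{j,j+1\}$ the rate $R^{-2\max\{j,1\}}$.

Every coefficient in the definition of $\lambda$ is at least $1/6$, and $\Sigma^2\le R^{2m+2}$. By the Cauchy–Schwarz inequality,
$$
\lambda\ge\frac{R^{-2m-2}}{6(m+1)} .
$$

Use the coordinates $y_j=x_0+\cdots+x_j$, so that an update of $e_j$ changes only $y_j$. Put $w_j=3/(j+2)$ and $g_0=y_0$. Let $g_j$ be the point nearest to $g_{j-1}$ in the interval
$$
[\,y_j-(1-w_j)R^j,\ y_j+(1-w_j)R^j\,].
$$
Our test function is $g=g_m$. As $R\to\infty$, the variables $x_j/R^j$ for $1\le j\le m$ become independent and uniform on $[-1,1]$. Also $\mathrm{Var}(g)\sim R^{2m+2}/3$.

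Since $w_1=1$, the function $g$ does not depend on $y_0$, and $q_{e_0}=0$. For $j\ge1$, define $\tilde g$ by omitting the $j$th projection. It does not depend on $y_j$, so $q_{e_j}\le\|g-\tilde g\|$.

The omitted projection moves its argument by at most $(w_j+1/R)R^j$, and only if $|x_j|\ge(1-w_j-1/R)R^j$. Later projections are $1$-Lipschitz. For $i>j$, both recursions enter step $i$ within distance $2R^{i-1}$ of $y_{i-1}$. They therefore merge at that step if $|x_i|\ge(1-w_i+2/R)R^i$. Hence
$$
\limsup_{R\to\infty}R^{-2j}q_{e_j}^2\le w_j^3\prod_{i=j+1}^m(1-w_i)=\frac{27}{(j+2)^3}\cdot\frac{j(j+1)(j+2)}{m(m+1)(m+2)}\le\frac{27}{m^3}.
$$
Summing over $j$ gives $\mathrm{gap}\le CR^{-2m-2}/m^2\le C\lambda/(m+1)$ for large $R$. Finally, $L=m+1$. □

### 5.2 Discretized Distributions

**Proof of Theorem 5:** By convergence of Riemann sums, the covariance of $\pi_\Delta$ tends to that of $\pi$. So the upper bound follows as before.

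For the lower bound, let $g$ be a bounded function on the grid. Define $P_e$, $q_e$, $d$ and $\|\cdot\|$ using $\pi_\Delta$. Lemma 2 is unchanged, so it suffices to prove the inequality of Lemma 3.

Let $\mathcal T$ be a shortest path tree rooted at $o$. The edge $e$ from $k$ to its parent satisfies $q_e\le\sigma_kd(k,o)$. Hence $\sum_{e\in\mathcal T}q_e^2\le D^2$.

For $\mu_i(y)>0$, put
$$
R_i^\pm(y)=\sup\{t\ge0\mid\mu_i(y\pm t)\ge\mu_i(y)/\mathrm e\}.
$$
By log-concavity, $R_i^+$ is non-increasing and $R_i^-$ is non-decreasing. Let $R_0=\min_{i,\pm}R_i^\pm(0)>0$. For a small $\eta>0$, independent of $\Delta$, let $B_i$ be the interval where both $R_i^\pm$ exceed $\eta$. Put $B=\prod_iB_i$.

*Inside $B$.* The function $\ln\mu_i$ is $(C/\eta)$-Lipschitz on the $(3\eta/4)$-neighborhood of $B_i$. Obtain $\pi'$ from $\pi$ by restricting each $\mu_i$ to the $(\eta/2)$-neighborhood of $B_i$. As $\eta\to0$, the tilt needed to normalize these weights tends to zero, and their variances tend to $\sigma_i^2$. So for small $\eta$, Lemma 3 applies to $\pi'$ with the original sizes.

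The vectors $\mathbf e_i-\mathbf e_j$ for $\{i,j\}\in\mathcal T$ form a basis of the lattice $H\cap\mathbb Z^n$. Expand $x-x^0$ in this basis, and round the coefficients down to multiples of $1/\Delta$. This gives a grid point $[x]$. For large $\Delta$, the law of $[x]$ under $\pi'$ is at most $C\pi_\Delta$ everywhere, and at least $c\pi_\Delta$ on $B$.

For $e\in\mathcal T$, the function $(P_eg)([x])$ is constant in the direction of $e$. So the value of $q_e$ for $g([x])$ under $\pi'$ is at most $Cq_e$. We apply Lemma 3 on the graph $\mathcal T$. After subtracting a constant from $g$,
$$
\|g1_B\|^2\le CK^7L^9D^2. \tag{11}
$$

*Outside $B$.* Put $M=C_1n^2$ with $C_1$ large, and $\eta_j=\eta M^j$. We may assume $\eta_{n+1}<R_0$ and $\Delta\ge1/\eta$.

Let $x\notin B$, say $R_i^+(x_i)\le\eta$; the other sign is symmetric. Some coordinate of $x$ is non-positive, and its value of $R^+$ is at least $R_0$. One of the intervals $(\eta_j,\eta_{j+1}]$, $0\le j\le n$, contains none of the values $R_k^+(x_k)$. Hence some edge $e=\{k,l\}$ of $\mathcal T$ satisfies
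$$
R_k^+(x_k)\le\eta_j,\qquad R_l^+(x_l)>\eta_{j+1}. \tag{12}
$$

On a grid line in the direction of $e$, take the point satisfying (12) with the least $x_k$. There $x_k>0$, so $R_k^-(x_k)\ge R_0$. Moving an amount $t\le\eta_{j+1}$ from $k$ to $l$ multiplies the weight by at least $\mathrm e^{-2}$. By concavity, moving $t$ from $l$ to $k$ multiplies it by at most $C\mathrm e^{-t/(2\eta_j)}$. So (12) has conditional probability at most $C/M$ on each line.

Let $A_e$ be the union of these events over $j$, both signs and both orientations of $e$. Then $P_e1_{A_e}\le1/(4n)$, and the sets $A_e$ cover the complement of $B$. Writing $g=Q_eg+P_eg$ on $A_e$, we get
$$
\|g1_{B^c}\|^2\le\sum_{e\in\mathcal T}\Big(2q_e^2+\frac{\|g\|^2}{2n}\Big)\le2D^2+\frac12\|g\|^2 .
$$
Together with (11), this completes the proof. □

### 5.3 Three Chains

**Proof of Corollary 6:** We estimate $\lambda$, using $\sum_{i<j}\sigma_i^2\sigma_j^2(a_i-a_j)^2=\Sigma^2\mathcal V(a)$.

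(a) This identity gives $\binom n2\lambda\ge\Sigma^2/(2\sigma_{\max}^2)$. The indicator of a site of largest variance gives $\binom n2\lambda\le\Sigma^2/\sigma_{\max}^2$.

(b) We have $\mathcal V(a)\le\sum_k\sigma_k^2(a_k-a_1)^2\le n^2\sum_i\sigma_{i+1}^2(a_{i+1}-a_i)^2$. Hence $\lambda\ge1/(2n^3)$.

(c) The rates are $(\sigma_i^2+\sigma_j^2)/((n-1)\Sigma^2)$, so $\lambda=1/(n-1)$. □

## 6 Discussion

We have shown that the variances of the weights determine the spectral gap on every graph, up to a factor $C(L\ln n)^9$. In particular, sorting by variance gives $\mathcal M^{\rm P}$ a cubic relaxation bound, up to this factor, for all log-concave weights. This extends the role played by the sorting of Dirichlet parameters in [14].

The exponent $9$ is not optimized. For instance, the dimension-free Poincaré inequality of [2] can replace Theorem 1 and saves one factor $\ln n$. Theorem 4 shows that the exponent of $L$ is at least $1$. We do not know whether any factor $\ln n$ is needed.

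Our results concern the relaxation time, and we do not bound the mixing time from the worst initial state. Dirichlet parameters below $1$ give weights which are not log-concave; for their continuous chains, see [6, 9]. Theorem 5 gives no explicit value of $\Delta_0$, and it makes no claim about coarse grids.

## Appendix

**Lemma 8.** *Every $\varphi\in C_c^\infty(H)$ satisfies $\mathrm{Var}(\varphi)\le CLK^5\mathcal D(\varphi)$.*

**Proof:** Let $\delta=c_1/K\le1/20$, where the small universal constant $c_1$ is chosen below. Put $B=\{\delta\le F(x_r)\le1-\delta\}$.

*The set $B$.* This set is convex and contains $\{|x_r|\le\sigma_r/4\}$. By Lemma 1, $\pi(B)\ge c$, and $\pi(\cdot\mid B)$ has covariance at most $C$ with respect to $|\cdot|_\sigma$. On $B$, (3) and (4) give $|\xi|_x^2\le CL\delta^{-2}|\xi|_\sigma^2$. Subtract from $\varphi$ its mean on $B$. Theorem 1 then yields
$$
\|\varphi1_B\|^2\le CKL\delta^{-2}\mathcal D(\varphi). \tag{13}
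$$

*A field which raises $x_r$.* For $k\ne r$, put
$$
\zeta_k(t)=(|t|-K\sigma_k)_+,\qquad\gamma_k(t)=t+\zeta_k(t)-\int\zeta_k\mu_k,\qquad\tau_k(t)=\frac1{\mu_k(t)}\int_t^\infty\gamma_k\mu_k .
$$
The function $\gamma_k$ is non-decreasing and has mean zero. So $\tau_k\ge0$, and $\tau_k'=f_k'\tau_k-\gamma_k$.

To the right of the mode, (2) bounds the mean residual life of $\mu_k$ by $C\sigma_k$. Since $|\gamma_k(t)|\le2|t|+\sigma_k$, (1) and (2) give
$$
\tau_k/\sigma_k+|\tau_k'|\le C(\sigma_k+|t|)\le C(K\sigma_k+\zeta_k). \tag{14}
$$
The same holds to the left of the mode, using $\tau_k\mu_k=-\int_{-\infty}^t\gamma_k\mu_k$.

Evaluate these functions at $x_k$, and put
$$
T=\sum_{k\ne r}\tau_k,\qquad\Gamma=\sum_{k\ne r}\gamma_k,\qquad Y=\sum_{k\ne r}\tau_k(\mathbf e_r-\mathbf e_k).
$$
We work on $\{F(x_r)\le2\delta\}$, where $\sum_{k\ne r}x_k=-x_r\ge\sigma_r/4$. Since $\sigma_k\le4\sigma_r$ and $\int\zeta_k\mu_k\le\mathrm e^{1-K}\sigma_k$,
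$$
\Gamma\ge\sigma_r/8+\sum_{k\ne r}\zeta_k .
$$
Together with (14), this gives
$$
\operatorname{div}Y=\Gamma-f_r'T,\qquad\partial_Y\Gamma\le0,\qquad|\partial_YT|\le C_2K\Gamma T
$$
for a universal constant $C_2$. Define
$$
\alpha=\Big(\frac T\rho+\frac\Gamma{100\delta^2}\Big)^{-1},\qquad\eta=\frac{\alpha T}\rho\in[0,1],
$$
so that $\alpha\Gamma=100\delta^2(1-\eta)$.

*The divergence of $\alpha Y$.* We have
$$
\operatorname{div}(\alpha Y)\ge\alpha\Gamma-\eta\rho f_r'+\eta^2\rho'-C_2K\eta\,\alpha\Gamma .
$$
By (4),
$$
\eta^2\rho'-\eta\rho f_r'=\eta^2(1-2F)-\eta(1-\eta)\rho f_r'\ge\tfrac34\eta^2-2\delta\eta(1-\eta).
$$
Choose $c_1\le1/(100C_2)$. Then
$$
\operatorname{div}(\alpha Y)\ge100\delta^2(1-\eta)+\tfrac34\eta^2-3\delta\eta(1-\eta)\ge91\delta^2(1-\eta)+\tfrac12\eta^2\ge\delta^2 .
$$

*The norm of $\alpha Y$.* By (14), $\tau_k^2/\sigma_k^2\le C(K\tau_k+\zeta_k^2)$. Also $\alpha^2T\le\alpha\rho\le C\alpha\Gamma\le C\delta^2$. Hence $\alpha^2\sum_k\tau_k^2/\sigma_k^2\le C$. Moreover $|z_a(Y)|\le T$ and $\sum_a|z_a(Y)|\le LT$. Therefore $|\alpha Y|_x^2\le C+(L+1)\eta^2\le CL$.

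*Conclusion.* Let $\psi$ equal $1$ on $[0,\delta]$, vanish on $[2\delta,1]$, and be linear in between. The field $X=\psi(F(x_r))\,\alpha Y$ is bounded and locally Lipschitz. The derivative of the cutoff contributes $\eta F(1-F)\psi'\ge-2$ to its divergence. So
$$
\operatorname{div}X\ge\delta^21_{\{F<\delta\}}-2\cdot1_B .
$$
Multiply by $\varphi^2$ and integrate by parts. This is justified by a cutoff at infinity and Fatou's lemma, as $X$ is bounded and $\operatorname{div}X$ is bounded below. The reflection $x\mapsto-x$ gives the same estimate on $\{F>1-\delta\}$. Adding the two,
$$
\delta^2\|\varphi\|^2\le C\|\varphi1_B\|^2+C\sqrt L\,\|\varphi\|\,\mathcal D(\varphi)^{1/2}.
$$
With (13), this gives $\|\varphi\|^2\le CKL\delta^{-4}\mathcal D(\varphi)$. □

**Lemma 9.** *Let $b=p(a)$ and $|t|\le s_a/(4KL)$. Put*
$$
\underline\pi_t(x)=\min\{\pi(x+t'\mathbf e_a-t''\mathbf e_b)\mid t',t''\text{ between }0\text{ and }t\}.
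$$
*Let $I$ be an interval and $I'$ its $|t|$-neighborhood. Then*
$$
\Big(\int_{\{x_r\in I\}}\big(g(x+t(\mathbf e_a-\mathbf e_b))-g(x)\big)^2\underline\pi_t(x)\,dx\Big)^{1/2}\le C\sum_{e\in\mathcal P_a}\frac{s_a}{s_e}\,\|1_{\{x_r\in I'\}}Q_eg\| .
$$

**Proof:** Orient $\mathcal P_a$ in the direction in which mass is moved, and let $U$ be its set of interior vertices. An *elementary move* on $e$ transfers $|t|s_e/s_a$ across $e$. For each $\varepsilon\in\{+,-\}^U$, we realize the whole transfer by $s_a/s_e$ elementary moves on each edge $e$, in an order depending on $\varepsilon$.

To *serve* a subpath at scale $h$ means to transfer $|t|h/s_a$ from its first vertex to its last. We do this recursively, starting with $\mathcal P_a$ at scale $s_a$. Throughout, the smaller size of the two endpoints equals $h$, and the interior sizes are at most $h$.

A single edge is served by one elementary move. Otherwise, let $h'$ be the largest interior size. Cut the subpath into pieces at the interior vertices of size $h'$. Group the pieces into maximal *runs* joined at cut vertices of sign $-$. Then perform $h/h'$ rounds. In each round, take the runs in forward order, and serve the pieces of each run in backward order at scale $h'$.

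In each round, a cut vertex of sign $+$ receives before it sends, and one of sign $-$ sends before it receives. So the displacement of each $k\in U$ always has sign $\varepsilon_k$ and absolute value at most $|t|s_k/s_a$.

At each level of the recursion, the only displaced cut vertices are ends of the current piece or of the current run. There are at most $L$ levels. Hence every intermediate displacement $w^\varepsilon$ satisfies
$$
\sum_{k\in U}|w_k^\varepsilon|/\sigma_k\le4L|t|/s_a\le1/K .
$$
Moreover, $w_a^\varepsilon$ and $-w_b^\varepsilon$ lie between $0$ and $t$.

An elementary move on $e$ does not change $P_eg$. So it changes $g$ by at most the sum of the values of $|Q_eg|$ before and after the move. Fix $e$ and $1\le i\le s_a/s_e$, and let $w^\varepsilon$ be the displacement just before the $i$th move on $e$. A change of variables, the definition of $\underline\pi_t$ and Lemma 6 give
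$$
\sum_\varepsilon\int_{\{x_r\in I\}}|Q_eg(x+w^\varepsilon)|^2\chi^\varepsilon(x)\underline\pi_t(x)\,dx\le C\|1_{\{x_r\in I'\}}Q_eg\|^2 .
$$
The same bound holds just after the move. Since $\sum_\varepsilon\chi^\varepsilon=1$, Minkowski's inequality over the pairs $(e,i)$ completes the proof. □

## References

1. Amit, Y.: Convergence properties of the Gibbs sampler for perturbations of Gaussians, *Annals of Statistics*, **24** (1996), 122–140.
2. Bizeul, P., Klartag, B. and Lehec, J.: Presenting a proof of the Kannan–Lovász–Simonovits conjecture, arXiv:2610.05474, 2026.
3. Bourgain, J.: On Lipschitz embedding of finite metric spaces in Hilbert space, *Israel Journal of Mathematics*, **52** (1985), 46–52.
4. Caputo, P., Labbé, C. and Lacoin, H.: Spectral gap and cutoff phenomenon for the Gibbs sampler of $\nabla\varphi$ interfaces with convex potential, arXiv:2007.10108, 2020.
5. Caputo, P., Liggett, T. M. and Richthammer, T.: Proof of Aldous' spectral gap conjecture, *Journal of the American Mathematical Society*, **23** (2010), 831–851.
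6. Caputo, P., Quattropani, M. and Sau, F.: Aldous' spectral gap phenomena in stochastic exchange models, arXiv:2609.10450, 2026.
7. Dyer, M. and Greenhill, C.: Polynomial-time counting and sampling of two-rowed contingency tables, *Theoretical Computer Science*, **246** (2000), 265–278.
8. Kijima, S. and Matsui, T.: Rapidly mixing chain and perfect sampler for logarithmic separable concave distributions on simplex, *DMTCS Proceedings*, Volume AD, 2005.
9. Kim, S., Quattropani, M. and Sau, F.: Spectral gap of the KMP and other stochastic exchange models on arbitrary graphs, arXiv:2505.02400, 2025.
10. Klartag, B.: Logarithmic bounds for isoperimetry and slices of convex sets, *Ars Inveniendi Analytica* (2023), Paper No. 4.
11. Kook, Y. and Vempala, S. S.: Spectral gaps of hit-and-run and coordinate hit-and-run, arXiv:2608.16878, 2026.
12. Linial, N., London, E. and Rabinovich, Y.: The geometry of graphs and some of its algorithmic applications, *Combinatorica*, **15** (1995), 215–245.
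13. Lovász, L. and Vempala, S.: The geometry of logconcave functions and sampling algorithms, *Random Structures and Algorithms*, **30** (2007), 307–358.
14. Matsui, T., Motoki, M., Kamatani, N. and Kijima, S.: Polynomial time approximate/perfect samplers for discretized Dirichlet distribution, METR 2006–09, The University of Tokyo, 2006.
15. Quastel, J.: Bulk diffusion in a system with site disorder, *Annals of Probability*, **34** (2006), 1990–2036.
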